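# Scalings of Matrices with Prescribed Row and Column Sums via a Monotone Iteration

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the Rothblum–Schneider criteria for a nonzero nonnegative matrix to be scalable, exactly or approximately, to prescribed positive row and column sums. The proof follows one nondecreasing sequence, obtained by alternate normalization with the column multipliers kept at least 1, as in Fortet's method. One identity for the columns whose multipliers diverge yields both existence theorems. No derivative, duality theorem, flow theorem or fixed point theorem is used.

## 1. INTRODUCTION

To *scale* a nonnegative matrix $A$ is to multiply its rows and columns by positive numbers. Whether given row sums $r$ and column sums $c$ can be reached in this way depends only on the positions of the zeros of $A$. The doubly stochastic case was settled by Sinkhorn (1964), Sinkhorn and Knopp (1967), and Brualdi, Parter, and Schneider (1966), and the general case by Menon (1968), Brualdi (1968), and Menon and Schneider (1969). Rothblum and Schneider (1989) proved that six conditions are equivalent, among them the existence of a scaling, a combinatorial condition of Hall type, and the solvability of a minimization problem of Marshall and Olkin (1968). They also proved a companion theorem on approximate scalings. Their arguments use Lagrange multipliers, directions of recession, theorems of the alternative, and a minimal counterexample. Idel (2016) surveys the many other approaches.

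The difficulty lies in passing from the combinatorial condition to a scaling. The shortest earlier route known to us is to minimize
$$\prod_i (Ay)_i^{r_i}\Big/\prod_j y_j^{c_j},$$
following Djoković (1970), London (1971), and Sinkhorn (1974). When $A$ has zeros, one splits $A$ into connected blocks, estimates the function near the boundary of a simplex, obtains a minimizer by compactness, and differentiates. The boundary estimate needs either a matrix with the right support and sums, supplied by a flow or duality theorem, or a sorting of the coordinates followed by summation by parts. Approximate scalings require a further argument. The entropy method (Csiszár 1975) also starts from a matrix with the right sums. For a short analysis of ordinary alternate normalization, see Pukelsheim (2014).

Our proof needs none of these steps. We normalize rows and columns alternately, but never let a column multiplier fall below 1. The column multipliers then form nondecreasing sequences. If some of them diverge, their columns violate the combinatorial condition; if none does, the limit is the desired scaling. This is Lemma 1 below, and it covers the exact and approximate cases together. It uses only arithmetic and the convergence of bounded monotone sequences. The other implications are direct verifications.

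The iteration is not new. After passing to reciprocals, it is the discrete form of the scheme of Fortet (1940) for Schrödinger's system, with one of his two cutoffs omitted; see Essid and Pavon (2018) and Léonard (2019). The use of equal totals to turn limiting inequalities into equalities also comes from that work. Fortet, however, uses positivity of the kernel to prevent degeneration, and in the matrix case this excludes zeros. What we add is the identity (4.3), which replaces positivity by the necessary and sufficient combinatorial condition. We have not found this argument in the literature.

Several related ideas should be credited. The map without a cutoff is that of Menon (1967). Galichon, Kominers, and Weber (2015) use a monotone iteration for systems with slack terms. Adjusting weights according to excess demand is the principle of the auctions of Demange, Gale, and Sotomayor (1986) and of the approximate matching algorithm of Agrawal, Zadimoghaddam, and Mirrokni (2018). Franks, Soma, and Goemans (2022) and Hayashi, Hirai, and Sakabe (2022) extract violations of Hall's condition from scaling vectors, using a potential function and sorting.

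The following example shows the mechanism. Let
$$A=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad r=c=\begin{pmatrix}1\\1\end{pmatrix}.$$
At step $k$ the column multipliers are $(k+1,\,1)$ and the row multipliers are $(1/(k+2),\,1)$. The first column multiplier diverges, and the scaled matrices tend to the identity. The diverging column identifies the obstruction to an exact scaling: it needs all of the first row, leaving nothing for the entry $A_{12}$.

Section 2 fixes notation, Section 3 states the theorems, and Section 4 proves them.

## 2. NOTATION AND CONVENTIONS

We write $\langle k\rangle=\{1,\dots,k\}$. Row sets $I$ and column sets $J$ are subsets of $\langle m\rangle$ and $\langle n\rangle$, with complements $I^c$ and $J^c$. They may be empty, and an empty submatrix $A_{IJ}$ counts as zero. We put $r(I)=\sum_{i\in I}r_i$ and $c(J)=\sum_{j\in J}c_j$.

The all-ones vector is $e$, the indicator vector of $I$ is $e^I$, and $D(x)$ is the diagonal matrix with diagonal $x$. Inequalities between vectors are coordinatewise, and $x\gg0$ means that all coordinates are positive. The *support* of $A$ is $\operatorname{supp}A=\{(i,j):A_{ij}\ne0\}$.

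Regard $\operatorname{supp}A$ as the edge set of a bipartite graph on the rows and columns. If $A$ has no zero row or column, we denote the connected components of this graph by $(I(1),J(1)),\dots,(I(h),J(h))$. They are needed only to state uniqueness.

## 3. THE MAIN RESULTS

Throughout, $A$ is a nonzero nonnegative $m\times n$ matrix, and $r\in R^m$ and $c\in R^n$ satisfy $r\gg0$ and $c\gg0$. A *scaling* of $A$ is a matrix $D(x)AD(y)$ with $x,y\gg0$. An *$(r,c)$-matrix* is a nonnegative matrix $B$ with $Be=r$ and $B^Te=c$. An *$(r,c)$-scaling* is a scaling that is an $(r,c)$-matrix. The problem of Marshall and Olkin is

$$\text{Program I:}\qquad \min\ x^TAy\quad\text{subject to}\quad \prod_{i}x_i^{r_i}=\prod_{j}y_j^{c_j}=1,\quad x\gg0,\quad y\gg0 .$$

**THEOREM 1** (Exact scalings). *The following are equivalent.*

(a) *$A$ has an $(r,c)$-scaling.*

(b) *Some $(r,c)$-matrix has the same support as $A$.*

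(c) *No pair $(u,v)\in R^m\times R^n$ satisfies $u_i+v_j\ge0$ on $\operatorname{supp}A$ and $r^Tu+c^Tv\le0$, with at least one of these inequalities strict.*

(d) *$e^Tr=e^Tc$, and no pair $(u,v)$ with $r^Tu=c^Tv=0$ satisfies $u_i+v_j\le0$ on $\operatorname{supp}A$, with at least one of these inequalities strict.*

(e) *Whenever $A_{I^cJ}=0$ we have $r(I)\ge c(J)$, with equality if and only if $A_{IJ^c}=0$.*

(f) *$e^Tr=e^Tc$, and Program I has an optimal solution.*

This is the main theorem of Rothblum and Schneider (1989, Theorem 2). The equivalence of (a) and (e) is due to Menon and Schneider (1969).

We have made two tacit assumptions of the original statement explicit. The matrix in (b) must be nonnegative, as it is in the original proof. Also, $A$ must be nonzero, since for $A=0$ and $e^Tr=e^Tc$ conditions (d) and (f) hold while (a) fails.

**THEOREM 2** (Approximate scalings). *The following are equivalent.*

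(a1) *For every $\varepsilon>0$, some scaling $B$ of $A$ satisfies*
$$\|Be-r\|_\infty\le\varepsilon\quad\text{and}\quad\|B^Te-c\|_\infty\le\varepsilon. \tag{3.1}$$

(a2) *Some matrix obtained from $A$ by replacing a set of entries (possibly empty) by zeros has an $(r,c)$-scaling.*

(b1) *For every $\varepsilon>0$, some nonnegative $B$ with $\operatorname{supp}B=\operatorname{supp}A$ satisfies (3.1).*

(b2) *Some $(r,c)$-matrix has its support contained in $\operatorname{supp}A$.*

(c) *No pair $(u,v)$ satisfies $u_i+v_j\ge0$ on $\operatorname{supp}A$ and $r^Tu+c^Tv<0$.*

(d) *$e^Tr=e^Tc$, and no pair $(u,v)$ with $r^Tu=c^Tv=0$ satisfies $u_i+v_j<0$ on all of $\operatorname{supp}A$.*

(e) *$e^Tr=e^Tc$, and $r(I)\ge c(J)$ whenever $A_{I^cJ}=0$.*

(f) *$e^Tr=e^Tc$, and the infimum of Program I is positive.*

This is Theorem 3 of Rothblum and Schneider (1989). There the equation $e^Tr=e^Tc$ is missing from (e). It is needed, as $A=(1)$, $r=(2)$, $c=(1)$ shows. In Theorem 1(e) it is automatic: take $I=\langle m\rangle$ and $J=\langle n\rangle$.

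**THEOREM 3** (Optimal solutions and uniqueness).

(a) *If $e^Tr=e^Tc$ and $(x,y)$ is optimal for Program I, then $\lambda^{-1}D(x)AD(y)$ is an $(r,c)$-scaling of $A$, where $\lambda=x^TAy/e^Tr$.*

(b) *If $x,y\gg0$ and $D(x)AD(y)$ is an $(r,c)$-scaling, then $e^Tr=e^Tc$, and the unique feasible pair $(\beta x,\gamma y)$ with $\beta,\gamma>0$ is optimal for Program I.*

(c) *$A$ has at most one $(r,c)$-scaling. If $(x,y)\gg0$ produces it, then $(x',y')\gg0$ produces it if and only if, for some positive $\alpha_1,\dots,\alpha_h$,*
$$x'_{I(t)}=\alpha_tx_{I(t)}\quad\text{and}\quad y'_{J(t)}=\alpha_t^{-1}y_{J(t)},\qquad t=1,\dots,h. \tag{3.2}$$

(d) *If $e^Tr=e^Tc$ and $(x,y)$ is optimal for Program I, then the optimal solutions are exactly the pairs (3.2) with positive $\alpha_t$ satisfying $\prod_t\alpha_t^{r(I(t))}=1$.*

These are Theorems 1, 4, and 5 of Rothblum and Schneider (1989), who trace part (a) to Marshall and Olkin (1968) and part (c) to Menon (1968) and Menon and Schneider (1969).

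## 4. PROOFS

The first lemma contains the whole existence argument.

**LEMMA 1.** *Suppose that $e^Tr=e^Tc$, and that $r(I)\ge c(J)$ whenever $A_{I^cJ}=0$.*

(i) *There are scalings of $A$ with row sums $r$ whose column sums tend to $c$.*

(ii) *If moreover $r(I)>c(J)$ whenever $A_{I^cJ}=0$ and $A_{IJ^c}\neq0$, then $A$ has an $(r,c)$-scaling.*

*Proof.* A zero column $j$ would violate the hypothesis for the pair $(\varnothing,\{j\})$, and a zero row $i$ would violate it for $(\{i\}^c,\langle n\rangle)$. So we may define positive vectors by
$$y^0=e,\qquad x_i^k=\frac{r_i}{(Ay^k)_i},\qquad y_j^{k+1}=\max\left\{1,\ \frac{c_j}{(A^Tx^k)_j}\right\}. \tag{4.1}$$
The sequence $y^k$ is nondecreasing: $y^1\ge y^0$, and $y^{k+1}\ge y^k$ gives $x^{k+1}\le x^k$, hence $y^{k+2}\ge y^{k+1}$. The scaling $B^k=D(x^k)AD(y^k)$ has row sums $r$. By (4.1), its column sums $q_j^k=y_j^k(A^Tx^k)_j$ satisfy
$$q_j^k\ge c_j\,\frac{y_j^k}{y_j^{k+1}},\qquad\text{with equality if } y_j^{k+1}>1. \tag{4.2}$$

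Let $J=\{j:y_j^k\to\infty\}$, and let $I$ be the set of rows having a positive entry in some column of $J$. Then $A_{I^cJ}=0$, so $r(I)\ge c(J)$. Since $x_i^k\to0$ for $i\in I$ and $y_j^k$ is bounded for $j\notin J$,
$$\varepsilon_k:=\sum_{i\in I,\ j\notin J}B^k_{ij}\longrightarrow0 .$$
The columns in $J$ meet only rows in $I$, so their total in $B^k$ is $r(I)-\varepsilon_k$. Thus
$$\sum_{j\in J}\bigl(c_j-q_j^k\bigr)=\varepsilon_k-\bigl(r(I)-c(J)\bigr). \tag{4.3}$$
For large $k$, (4.2) shows that each term on the left equals $c_j(1-y_j^k/y_j^{k+1})$, which is nonnegative.

(i) The right side of (4.3) is at most $\varepsilon_k$, so $q_j^k\to c_j$ for $j\in J$. For $j\notin J$ the sequence $y_j^k$ has a finite positive limit, so $\liminf_k q_j^k\ge c_j$ by (4.2). As $e^Tq^k=e^Tr=e^Tc$, it follows that $q^k\to c$.

(ii) The right side of (4.3) is now nonpositive for large $k$: either $A_{IJ^c}=0$ and $\varepsilon_k=0$, or $r(I)-c(J)>0$ and $\varepsilon_k\to0$. Hence, for large $k$, every term on the left vanishes, that is, $y_j^{k+1}=y_j^k$ for all $j\in J$. These coordinates tend to infinity by definition, so $J$ is empty. Therefore $y^k\to y\gg0$ and $x^k\to x$, where $x_i=r_i/(Ay)_i>0$. By (i), $D(x)AD(y)$ is an $(r,c)$-scaling. ∎

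The second lemma is used only for statements about Program I and uniqueness. It is the usual lower bound of geometric programming (Duffin, Peterson, and Zener 1967).

**LEMMA 2.** *Let $B$ be an $(r,c)$-matrix with support $S\subseteq\operatorname{supp}A$, and let $\sigma=e^Tr=e^Tc$. Every feasible pair $(x,y)$ of Program I satisfies*
$$x^TAy\ \ge\ \sigma\prod_{(i,j)\in S}\left(\frac{A_{ij}}{B_{ij}}\right)^{B_{ij}/\sigma}>0,$$
*and the first inequality is an equality if and only if $D(x)AD(y)$ is a multiple of $B$.*

*Proof.* The weighted arithmetic–geometric mean inequality gives
$$x^TAy\ \ge\ \sigma\sum_{S}\frac{B_{ij}}{\sigma}\cdot\frac{x_iA_{ij}y_j}{B_{ij}}\ \ge\ \sigma\prod_{S}\left(\frac{x_iA_{ij}y_j}{B_{ij}}\right)^{B_{ij}/\sigma},$$
and $\prod_S(x_iy_j)^{B_{ij}}=\prod_ix_i^{r_i}\prod_jy_j^{c_j}=1$. Equality holds throughout exactly when $S=\operatorname{supp}A$ and the ratio $x_iA_{ij}y_j/B_{ij}$ is constant on $S$. ∎

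*Proof of Theorem 1.* We prove (a) ⇒ (b) ⇒ (c) ⇒ (d) ⇒ (e) ⇒ (a) and (a) ⇒ (f) ⇒ (d).

(a) ⇒ (b): Scaling preserves the support.

(b) ⇒ (c): Every $(r,c)$-matrix $B$ satisfies
$$\sum_{i,j}B_{ij}(u_i+v_j)=r^Tu+c^Tv. \tag{4.4}$$
If $\operatorname{supp}B=\operatorname{supp}A$, a pair of the kind excluded in (c) would make the left side larger than the right side.

(c) ⇒ (d): The pairs $(e,-e)$ and $(-e,e)$ show that $e^Tr=e^Tc$. If $(u,v)$ violates (d), then $(-u,-v)$ violates (c).

(d) ⇒ (e): Let $A_{I^cJ}=0$ and $\sigma=e^Tr=e^Tc$. Put
$$u=\frac{r(I)}{\sigma}\,e-e^I,\qquad v=e^J-\frac{c(J)}{\sigma}\,e .$$
Then $r^Tu=c^Tv=0$, and for $(i,j)\in\operatorname{supp}A$,
$$u_i+v_j=\frac{r(I)-c(J)}{\sigma}-\begin{cases}1&\text{if } i\in I\text{ and } j\notin J,\\ 0&\text{otherwise.}\end{cases} \tag{4.5}$$
Since $A\ne0$, condition (d) rules out $r(I)<c(J)$. It also rules out $r(I)=c(J)$ when $A_{IJ^c}\ne0$. If $A_{IJ^c}=0$, the inequality just proved applies to $(I^c,J^c)$ as well, and gives $r(I)=c(J)$.

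(e) ⇒ (a): The pair $(\langle m\rangle,\langle n\rangle)$ gives $e^Tr=e^Tc$, so Lemma 1(ii) applies.

(a) ⇒ (f): Let $B=D(x)AD(y)$ be an $(r,c)$-scaling. Summing its entries gives $e^Tr=e^Tc$. There are unique $\beta,\gamma>0$ for which $(\beta x,\gamma y)$ is feasible. This pair attains the bound of Lemma 2, so it is optimal.

(f) ⇒ (d): If $(u,v)$ violates (d), replacing $x_i$ by $x_i\exp u_i$ and $y_j$ by $y_j\exp v_j$ turns any feasible pair into a feasible pair with a strictly smaller objective. ∎

*Proof of Theorem 2.* We prove (a1) ⇒ (b1) ⇒ (b2) ⇒ (c) ⇒ (d) ⇒ (e) ⇒ (a1), then (a2) ⇔ (b2), and finally (b2) ⇒ (f) ⇒ (d).

(a1) ⇒ (b1) ⇒ (b2): The first implication is immediate. For the second, the matrices given by $\varepsilon=1,\frac12,\frac13,\dots$ are bounded, and any limit point satisfies (b2).

(b2) ⇒ (c): Use (4.4).

(c) ⇒ (d): The pairs $(e,-e)$ and $(-e,e)$ again give $e^Tr=e^Tc$. If $(u,v)$ violates (d), then $(-u-\delta e,-v)$ violates (c) for small $\delta>0$.

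(d) ⇒ (e): If $A_{I^cJ}=0$ and $r(I)<c(J)$, the pair in (4.5) violates (d).

(e) ⇒ (a1): This is Lemma 1(i).

(a2) ⇔ (b2): A scaling as in (a2) satisfies (b2). Conversely, given $B$ as in (b2), replace the entries of $A$ outside $\operatorname{supp}B$ by zeros and apply (b) ⇒ (a) of Theorem 1.

(b2) ⇒ (f): This follows from Lemma 2.

(f) ⇒ (d): If $(u,v)$ violates (d), then $x_i=\exp(tu_i)$, $y_j=\exp(tv_j)$ is feasible for every $t$, and its objective tends to zero as $t\to\infty$. ∎

*Proof of Theorem 3.* Part (b) was shown in the step (a) ⇒ (f) of Theorem 1. That step and Lemma 2 also give the following fact.

> (∗) If $B$ is an $(r,c)$-scaling of $A$, then a feasible pair $(x,y)$ is optimal if and only if $D(x)AD(y)=\lambda B$ for some $\lambda$.

Summing the entries shows that then $\lambda=x^TAy/e^Tr$.

(a): An $(r,c)$-scaling exists by Theorem 1, so (∗) applies.

(c): If an $(r,c)$-scaling exists, there is an optimal pair $(x,y)$. By (∗), every $(r,c)$-scaling equals $\lambda^{-1}D(x)AD(y)$, which proves uniqueness. Next, two positive pairs produce the same scaling exactly when $x'_i/x_i=y_j/y'_j$ for all $(i,j)\in\operatorname{supp}A$. This says that these ratios have a common value $\alpha_t$ on each component, which is (3.2).

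(d): By Theorem 1 and (∗), a feasible pair $(x',y')$ is optimal exactly when $D(x')AD(y')=D(x)AD(y)$, that is, when (3.2) holds. Theorem 1(e) gives $r(I(t))=c(J(t))$ for every $t$. For a pair of the form (3.2), both constraints of Program I therefore reduce to $\prod_t\alpha_t^{r(I(t))}=1$. ∎
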